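# Counting the Local Minima of the $p$-Norm $k$-Hyperplane Clustering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of local minima of least-squares hyperplane clustering depends on the $p$-norm in which distances are measured. For one cluster in $\mathbb R^n$, the largest number of strict local minima is $n$ for $p=1$, one for $p=2$, and exactly $2^{n-1}$ for every $p>2$. For every $p\in(1,2)$ it is at least $2^{\lfloor (n+2)/4\rfloor}$, and it is $2^{\Theta(n)}$ for each rational $p$ in this range. Thus $p=1$ and $p=2$ are the only exponents with a subexponential count. With $k$ clusters and a fixed assignment, the count is raised to the $k$-th power.

We also give global methods for one cluster. For $p>2$, the problem reduces exactly to $2^{n-1}$ convex programs. For fixed $p\in(1,2)$, a $(1+\varepsilon)$-approximation reduces to $(n/\varepsilon)^{O(n^{2-2/p})}$ convex programs. When the dual exponent is an even integer, $2-2/p$ is optimal at inverse-polynomial accuracy under the Exponential Time Hypothesis.

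## 1 Introduction

Let $a_1,\dots,a_m\in\mathbb R^n$, with $n\ge2$, and let $p\in[1,\infty]$. The problem $k$-HC$_p$ is to choose hyperplanes $H_1,\dots,H_k$ minimizing
$$\sum_{i=1}^m\min_{j\in[k]}d_p(a_i,H_j)^2 ,$$
where $d_p$ is the $p$-norm distance.

Coniglio (2026) observes that $d_p$ is nonconvex in the hyperplane parameters for every $p\in\mathbb N\cup\{\infty\}$, and that the two polyhedral norms behave very differently in branch-and-bound. For $p=\infty$ one branches on the signs of the normal vector, which gives $2^{n-1}$ cases per hyperplane. For $p=1$ one branches on its largest component, which gives $n$ cases. For $p=2$, a single cluster is fitted by an eigenvector. We ask what lies between these three cases: *how many local minima can the norm alone create?*

**Previous works.** Heuristics for $k$-HC$_2$ alternate between assigning points and refitting hyperplanes (Bradley & Mangasarian, 2000; Amaldi & Coniglio, 2013). Blanco et al. (2015) give formulations for fitting a hyperplane with $p$-norm distances. Local minima caused by the way residuals are aggregated are counted by Krivulin (2012) and discussed by Lerman & Zhang (2011). We know of no count of those caused by the distance.

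Fitting one hyperplane amounts to computing a $2\to q$ matrix norm, with $1/p+1/q=1$. Convex formulations of such norms are known for nonnegative matrices in a range of exponents (Bhaskara & Vijayaraghavan, 2011; Pirazzini & Spielman, 2026). Boyd (1974) studied the local maxima of ratios of norms. As we recall it, he grouped them by sign pattern, so the uniqueness part of Proposition 1 may be anticipated there.

For $q>2$, Barak et al. (2012) solve a constant-gap promise version in time $\mathrm{poly}(n)\exp(n^{2/q})$. Brandão & Harrow (2015) obtain additive approximations from covering nets, with an exponent polynomial in the inverse of the error.

**Contributions.** Our main result is that exponentially many local minima occur for every $p\in(1,2)$, at a rate that does not deteriorate as $p$ approaches 1 or 2. We complement it with the exact count for $p>2$. We then show that, for $p\in(1,2)$, a single cluster can still be fitted to any inverse-polynomial relative accuracy with subexponentially many convex programs. All proofs are in the appendices.

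## 2 Preliminaries

Throughout, $q$ is the dual exponent of $p$, and $\|\cdot\|$ is the Euclidean norm. For $H=\{x:w^\top x=\gamma\}$ we have $d_p(a,H)=|w^\top a-\gamma|/\|w\|_q$ (Mangasarian, 1999).

Let $L_p(n)$ be the supremum, over all finite point sets in $\mathbb R^n$, of the number of hyperplanes that are strict local minima of 1-HC$_p$. Let $\bar a$ be the centroid of the points, and define
$$A:=\sum_{i=1}^m(a_i-\bar a)(a_i-\bar a)^\top,\qquad R(w):=\frac{w^\top Aw}{\|w\|_q^2}.$$
We regard $R$ as a function on projective space.

**Lemma 1.** *The strict local minima of 1-HC$_p$ are the hyperplanes through $\bar a$ whose normals are strict local minima of $R$. Every $A\succeq0$ arises from $n+1$ points. If $A$ is singular, there is at most one strict local minimum.*

A local minimum is *nondegenerate* if its Hessian is positive definite. Finitely many nondegenerate local minima persist, and move arbitrarily little, under perturbations that are small in $C^2$ near them. We call this property *stability*.

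## 3 Counting local minima in different norms

**Theorem 1.** *For every $n\ge2$:*

1. $L_1(n)=n$ *and* $L_2(n)=1$.
2. $L_p(n)=2^{n-1}$ *for every* $p\in(2,\infty]$.
3. $L_p(n)\ge2^{\lfloor(n+2)/4\rfloor}$ *for every $p\in(1,2)$. If such a $p$ is rational with denominator $D$, then also $L_p(n)\le(8D)^n$.*

### 3.1 The case $p>2$

Here the sign disjunction for $p=\infty$ remains exact once a convex constraint is added. For $\sigma\in\{\pm1\}^n$, let
$$G(w):=\tfrac12w^\top Aw-\tfrac1q\|w\|_q^q,$$
$$K_\sigma:=\{w:\ \sigma_hw_h>0\ \ \forall h\in[n],\quad A\succeq(q-1)\operatorname{diag}(|w_h|^{q-2})\}.$$

**Proposition 1.** *Let $p\in(2,\infty]$ and $A\succ0$. Each $K_\sigma$ is convex, and $G$ is strictly convex on it. Every local minimum of $R$, suitably scaled, is the minimizer of $G$ on some $K_\sigma$ with $\sigma_1=1$. The best of these $2^{n-1}$ convex programs yields a globally optimal normal.*

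Restricting a function to the region where its Hessian is positive semidefinite is a device that Ahmadi & Zhang (2022) use for cubic polynomials.

### 3.2 The case $1<p<2$

Here we construct many local minima close to one another. We say that a polynomial has *type $r$* if it can be written as
$$P(x)=\kappa x_1^4+\sum_{i=1}^r\ell_i(x)^3+Q(x),$$
where $\kappa>0$, the $\ell_i$ are linear forms, and $\deg Q\le2$.

**Lemma 2.** *If a polynomial of type $r$ in $d$ variables has $M$ nondegenerate local minima, then some polynomial of type $r+4$ in $d+2$ variables has at least $2M$.*

**Lemma 3.** *If a polynomial of type $r$ in $d\le r+1$ variables has $M$ nondegenerate local minima, then $L_p(n)\ge M$ for all $p\in(1,2)$ and $n\ge r+2$.*

In Lemma 3, each cube costs one coordinate. The quartic term comes from the fourth-order slack in the two-point inequality of Bonami (1970), and this mechanism supplies only one such term.

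Repeated squaring, as in Nesterov's Chebyshev–Rosenbrock function, is a familiar source of exponentially many oscillations, but it normally needs one quartic term per step. Lemma 2 overcomes this by rewriting the previous quartic term as a cubic at every step.

### 3.3 The case of $k$ clusters

**Corollary 1.** *Over all instances of $k$-HC$_p$, the supremum of the number of strict local minima $(H_1,\dots,H_k)$ that share one optimal assignment of points to indices is $L_p(n)^k$. In particular, it is $2^{k(n-1)}$ for every $p>2$.*

## 4 Fitting a cluster via convex programs

Theorem 1 rules out listing all local minima in subexponential time when $1<p<2$. The global minimum is easier to find. Note that $2/q=2-2/p<1$.

**Theorem 2.** *Fix $p\in(1,2)$. For $\varepsilon\in(0,1)$, a $(1+\varepsilon)$-approximate solution to 1-HC$_p$ can be found, in real arithmetic, by solving $(n/\varepsilon)^{O(n^{2/q})}$ convex programs over Euclidean balls of dimension at most $n$. The implied constant depends only on $p$.*

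The proof uses Maurey's sampling method, as Brandão & Harrow (2015) do, but only to reach a fixed accuracy. Near the optimum, only $O(n^{2/q})$ directions turn out to be nonconvex. We place a grid on those, in the spirit of Vavasis (1992), so that $1/\varepsilon$ leaves the exponent.

**Theorem 3.** *Let $q\ge4$ be an even integer. Unless the Exponential Time Hypothesis fails, no deterministic algorithm approximates the optimal value of 1-HC$_p$ on rational data within a factor $1+n^{-8}$ in time $2^{o(n^{2/q})}$ times a polynomial in the input size.*

For such $q$ and this accuracy, the exponents in Theorems 2 and 3 differ only by a factor $O(\log n)$. Theorem 3 is a quantitative counterpart of the NP-hardness that Barak et al. (2012) prove for $q=4$.

## 5 Concluding remarks

The favorable landscapes at $p=1$ and $p=2$ are isolated exceptions among the $p$-norms. The minima we construct for $1<p<2$ persist under small changes of the data, but they are shallow and close together, and we claim nothing about typical instances. The exact growth rate in this range remains open, as does a $2^{O(n)}$ upper bound for irrational $p$. Proposition 1 and Theorem 2 apply cluster by cluster and do not address the choice of the assignment.

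## A Proofs of the results on the number of local minima

**Proof of Lemma 1.** The objective equals $R(w)+m(\gamma-w^\top\bar a)^2/\|w\|_q^2$, which gives the first claim. Linear images of a centered regular simplex give every $A\succeq0$.

Let $0\neq u\in\ker A$. If $R(w)>0$, then $u$ is not parallel to $w$. By convexity, $\|w\pm tu\|_q\ge\|w\|_q$ for one of the two signs, so $w$ is not a strict local minimum. If $R(w)=0$, then $w$ is one only when it spans $\ker A$. □

**Proof of Proposition 1.** We have $1\le q<2$. A direct computation gives
$$\min_{t\ge0}G(tw)=-\left(\tfrac1q-\tfrac12\right)R(w)^{-q/(2-q)} ,$$
which is an increasing function of $R(w)$. Hence every local minimum of $R$, optimally scaled, is a local minimum of $G$. Likewise, global minima of $G$ exist and are global minima of $R$.

A local minimum $w$ of $G$ has no zero component. Indeed, if $w_h=0$, then for small $t\ne0$,
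$$G(w+te_h)+G(w-te_h)-2G(w)=A_{hh}t^2-\tfrac2q|t|^q<0 .$$
On an open orthant, $\nabla^2G(w)=A-(q-1)\operatorname{diag}(|w_h|^{q-2})$. So every local minimum of $G$ lies in some $K_\sigma$. As $G$ is even, we may take $\sigma_1=1$.

The function $t\mapsto t^{q-2}$ is strictly convex for $t>0$, so $K_\sigma$ is convex. Take $w,w+u\in K_\sigma$ with $u\neq0$. The second derivative of $t\mapsto G(w+tu)$ is
$$u^\top Au-(q-1)\sum_hu_h^2|w_h+tu_h|^{q-2}.$$
For $q=1$ this is a positive constant. For $q>1$ it is strictly concave on $[0,1]$ and nonnegative at both ends, hence positive in between. Thus $G$ is strictly convex on $K_\sigma$, and a local minimum in $K_\sigma$ is its unique minimizer there. □

**Proof of Lemma 2.** We first record a consequence of stability. Suppose $F(x,\zeta)$ is smooth and $x^*$ is a nondegenerate local minimum of $F(x,0)$. Then
$$K\zeta^2+F(x,\zeta)\ \text{ has a nondegenerate local minimum near $(x^*,0)$ for all large } K. \tag{1}$$
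Indeed, after the substitution $\zeta=u/\sqrt K$, the function converges locally in $C^2$ to $u^2+F(x,0)$.

Write the variables of the given polynomial as $(y,z)$, with $y=x_1$. Translate $y$ so that all $M$ minima have $y>0$. The polynomial becomes
$$P(y,z)=\kappa y^4+C(y,z),\qquad C=cy^3+\sum_{i=1}^r\ell_i^3+Q,$$
for some $c\in\mathbb R$ and a new $Q$ of degree at most 2. Define
$$\begin{aligned}
P_0(\tau,z)&:=\kappa\tau^8+C(\tau^2,z),\\
P_1(\tau,v,z)&:=K(v-\tau^3)^2+\kappa\tau^2v^2+C(\tau^2,z),\\
P_2(\tau,y,v,z)&:=K'(y-\tau^2)^2+K(v^2-2\tau yv+y^3)+\kappa yv^2+C(y,z).
\end{aligned}$$

Since $P_0(\tau,z)=P(\tau^2,z)$, it has $2M$ nondegenerate local minima, at $\tau=\pm\sqrt y$. Setting $v=\tau^3$ in $P_1$ gives $P_0$. By (1) with $\zeta=v-\tau^3$, the polynomial $P_1$ has $2M$ nondegenerate local minima for large $K$. Fix such a $K$. Setting $y=\tau^2$ in $P_2$ gives $P_1$. By (1) with $\zeta=y-\tau^2$, the same holds for $P_2$ for large $K'$.

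It remains to find the type of $P_2$. Its quartic part is $K'\tau^4$, and its cubic part is
$$\sum_{i=1}^r\ell_i^3+(K+c)y^3+y\,(\kappa v^2-2K\tau v-2K'\tau^2).$$
The last quadratic form is indefinite, so it equals $\lambda_1^2-\lambda_2^2$ for two linear forms $\lambda_1,\lambda_2$. Choose $c_1,c_2>0$ with $c_1-c_2=K+c$. The new cubic terms are then $(c_1y^3+y\lambda_1^2)-(c_2y^3+y\lambda_2^2)$, and
$$c_jy^3+y\lambda_j^2=\frac{c_j}2\left[\Big(y+\frac{\lambda_j}{\sqrt{3c_j}}\Big)^3+\Big(y-\frac{\lambda_j}{\sqrt{3c_j}}\Big)^3\right].$$
Real constants can be absorbed into cubes. So $P_2$ has type $r+4$, with $\tau$ as its first variable. □

**Proof of Lemma 3.** We have $q>2$, so $|t|^q$ is $C^2$ and $b:=q(q-1)(q-2)/6$ is positive. Scale the polynomial so that $\kappa=b$. All error terms below are locally uniform in $C^2$.

*Step 1: the cubes.* By Taylor's formula, as $\eta\downarrow0$,
$$-\frac{|1-\eta\ell(x)|^q}{b\eta^3}=\ell(x)^3+(\text{a polynomial of degree at most 2})+O(\eta).$$
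By stability, we can fix a small $\eta$ and a polynomial $\tilde Q$ of degree at most 2 such that
$$\tilde P(x):=bx_1^4+\tilde Q(x)-S(x),\qquad S(x):=\frac1{b\eta^3}\sum_{i=1}^r|1-\eta\ell_i(x)|^q,$$
has $M$ nondegenerate local minima.

*Step 2: the quartic term.* The function
$$\Phi(t,s):=\left(\tfrac12|1+t|^q+\tfrac12|1-t|^q+\tfrac q2s\right)^{2/q}$$
is analytic near the origin and even in $t$. Its coefficient of $t^4$ is
$$\frac2q\binom q4+\frac1q\Big(\frac2q-1\Big)\binom q2^2=\frac{(q-1)(q-2)}{12}\big[(q-3)-3(q-1)\big]=-b .$$
Hence $\Phi(t,s)=1+(q-1)t^2-bt^4+s+\cdots$, where the omitted terms are multiples of $t^6$, $t^2s$ or $s^2$. Therefore, as $\delta\downarrow0$,
$$\frac{1+(q-1)\delta^2x_1^2+\delta^4\tilde Q(x)}{\Phi(\delta x_1,\delta^4S(x))}=1+\delta^4\tilde P(x)+O(\delta^6). \tag{2}$$
For a small fixed $\delta$, the left-hand side has $M$ nondegenerate local minima, all with positive values.

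*Step 3: homogenization.* The denominator in (2) is the squared $q$-norm of a vector of $r+2$ affine functions of $x$. With $X=(1,x)$, the ratio can thus be written as
$$\rho(X)=\frac{X^\top CX}{\|BX\|_q^2},$$
where $C$ is symmetric and $B$, padded with zero rows, is $n\times(d+1)$. Since $d+1\le n$, stability lets us perturb $B$ to have full column rank.

Complete $B$ to an invertible matrix $[B\ B']$. Define a symmetric matrix $A$ by
$$w^\top Aw:=X^\top CX+K\|\zeta\|^2\qquad\text{for } w=BX+B'\zeta .$$
Substitute $\zeta=u/\sqrt K$ and let $K\to\infty$. Near each of the $M$ minima, in the chart $X=(1,x)$, the ratio $R$ converges in $C^2$ to $\rho(X)+\|u\|^2/\|BX\|_q^2$. So for large $K$, $R$ has $M$ nondegenerate local minima with positive values.

*Step 4: positivity.* Let $w^*$ be one of them, with value $\lambda>0$. The function $w^\top Aw-\lambda\|w\|_q^2$ has a local minimum at $w^*$, so its Hessian there is positive semidefinite. As $\|\cdot\|_q^2$ is convex, $A\succeq0$. By Lemma 1, $A$ comes from a point set. □

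**Proof of Theorem 1.** By Lemma 1, we may assume $A\succ0$ in all upper bounds.

*Part 1.* For $p=2$, the local minima of a Rayleigh quotient form a projective subspace, so at most one is strict. A simple smallest eigenvalue gives one.

For $p=1$, scale a local minimum $w$ so that $w_h=\|w\|_\infty=1$ for some $h$. On the affine space $\{u:u_h=1\}$ we have $R(u)\le u^\top Au$, with equality at $w$. So $w$ locally minimizes this strictly convex quadratic, which leaves one candidate for each $h$. For $A=I$, the global minima are exactly the $n$ coordinate axes.

*Part 2.* Proposition 1 gives the upper bound. For $A=I$, Hölder's inequality shows that the global minima are exactly the $2^{n-1}$ lines spanned by sign vectors.

*Part 3, lower bound.* The polynomial $x_1^4-x_1^2$ has type 0 and two nondegenerate local minima. Applying Lemma 2 $j$ times gives a polynomial of type $4j$ in $2j+1$ variables with $2^{j+1}$ of them. Apply Lemma 3 with $j=\lfloor(n-2)/4\rfloor$.

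*Part 3, upper bound.* Write $p=1+D'/D$, so that $q-1=D/D'$ with $D'<D$. The function $R$ is $C^1$ and semialgebraic. By the curve selection lemma, a nonisolated critical point is the endpoint of an arc of critical points, along which $R$ is constant. So strict local minima are isolated critical points.

Since $q\ne2$, each critical direction has a scaling, unique up to sign, that solves
$$(Aw)_h=\operatorname{sign}(w_h)|w_h|^{q-1},\qquad h\in[n].$$
For each $\sigma\in\{\pm1\}^n$, the substitution $w_h=\sigma_hu_h^{2D'}$ turns this into a polynomial system of degree $2D$. The substitution is continuous and finite-to-one, so every isolated solution $w$ gives an isolated real solution $u$ for some $\sigma$.

A real algebraic set in $\mathbb R^n$ defined by equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{n-1}$ connected components (Milnor, 1964). The total is therefore at most $2^n(4D)^n$. □

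**Proof of Corollary 1.** Fixing the assignment gives a function that is everywhere at least the $k$-HC$_p$ objective, with equality wherever that assignment is optimal. So at a strict local minimum, each $H_j$ is a strict local minimum for its own cluster. This gives the upper bound.

Conversely, take a point set with $M$ strict local minima, and a vector $u$ orthogonal to none of their normals. Translate $k$ copies of the set by $Tu,2Tu,\dots,kTu$, and choose one of the $M$ minima for each copy. For large $T$, every point is strictly closest to the hyperplane of its own copy. The assignment is then locally constant, so all $M^k$ choices are strict local minima. □

## B Proof of the subexponential bound and of its optimality

**Proof of Theorem 2.** If $A$ is singular, any nonzero vector in its kernel is optimal. Otherwise let $B:=A^{-1/2}$, with rows $b_h$, and define
$$\beta:=\max_{\|x\|=1}\|Bx\|_q,\qquad\Psi(x):=\tfrac12\|x\|^2-\|Bx\|_q .$$
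Then $\min R=\beta^{-2}$, $\|b_h\|\le\beta$, and $\min_{t\ge0}\Psi(tx)=-1/(2R(Bx))$.

A minimizer $x^*$ of $\Psi$ satisfies $\|x^*\|=\beta$ and $\|Bx^*\|_q=\beta^2$. By stationarity, $x^*=B^\top\xi$ for some $\xi$ with $\|\xi\|_p=1$. Hölder's inequality gives $\|Bx\|_q\ge x^\top x^*$, and so
$$\Psi(x)\le\tfrac12\|x-x^*\|^2-\tfrac12\beta^2\qquad\text{for all }x. \tag{3}$$

*Step 1: candidates.* Let $\eta\in(0,1/16]$ be a constant, to be fixed below in terms of $q$, and let $r:=\lceil4n^{2/q}/\eta^2\rceil$. A *candidate* is an average of $r$ vectors of the form $\pm n^{1/q}b_h$. There are at most $(2n)^r$ candidates.

Since $\|\xi\|_1\le n^{1/q}$, the point $x^*$ is the mean of a distribution on these vectors. The average of $r$ independent samples has expected squared distance at most $n^{2/q}\beta^2/r$ from $x^*$. So some candidate, which we call *good*, lies within $\eta\beta/2$ of $x^*$.

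The largest value of $\|Bx_0\|_q/\|x_0\|$ over nonzero candidates $x_0$ therefore lies in $[\beta/2,\beta]$. Rescale the data so that this value is 1. Then $1\le\beta\le2$. Keep only the candidates with $\frac12\le\|Bx_0\|_q\le5$. The good candidate is kept, and it lies within $\eta$ of $x^*$.

*Step 2: convex slices.* Let $M(x):=\sum_h|b_h^\top x|^{q-2}b_hb_h^\top$. For $x\neq0$, differentiation gives
$$\nabla^2\Psi(x)\succeq I-(q-1)\|Bx\|_q^{1-q}M(x).$$
Hölder's inequality and $\beta\le2$ give
$$M(x)\preceq4\|Bx\|_q^{q-2}I,\qquad\operatorname{tr}M(x)\le4n^{2/q}\|Bx\|_q^{q-2}.$$

For a kept candidate $x_0$, let $U$ be the ball of radius $2\eta$ around it. Let $E$ be spanned by the top $\min\{r,n\}$ eigenvectors of $M(x_0)$. By the trace bound, $u^\top M(x_0)u\le5^{q-2}\eta^2$ for every unit vector $u\perp E$.

For $x\in U$ we have $\|B(x-x_0)\|_q\le4\eta$, and hence $\|Bx\|_q\ge\frac14$. Also $M(x)\preceq2^{q-2}\big(M(x_0)+M(x-x_0)\big)$. For every unit vector $u\perp E$ we obtain
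$$u^\top\nabla^2\Psi(x)\,u\ \ge\ 1-(q-1)\,4^{q-1}\,2^{q-2}\left(5^{q-2}\eta^2+4(4\eta)^{q-2}\right).$$
Since $q>2$, we can fix $\eta$ so that the right-hand side is nonnegative. Then $\Psi$ is convex on every slice $U\cap(e+E^\perp)$ with $e\in E$.

*Step 3: the grid.* For each kept candidate, take a cubic grid in $E$ that comes within $\eta\sqrt\varepsilon$ of every point of the projection of $U$. A grid with $O(\sqrt{n/\varepsilon})^r$ points suffices. Minimize $\Psi$ on the slice through each grid point, and return $w=B\hat x$, where $\hat x$ is the best point found. The number of convex programs is $(n/\varepsilon)^{O(n^{2/q})}$.

For the good candidate, moving $x^*$ parallel to $E$ by at most $\eta\sqrt\varepsilon$ reaches one of these slices without leaving $U$. By (3) and $\beta\ge1$,
$$-\frac1{2R(w)}\le\Psi(\hat x)\le-\frac{\beta^2}2(1-\eta^2\varepsilon).$$
Hence $R(w)\le(1+\varepsilon)\beta^{-2}$. The same conclusion holds if each program is solved only to additive accuracy $\varepsilon/8$. □

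**Proof of Theorem 3.** Under the hypothesis, Max-Cut on graphs with $d$ vertices has no $2^{o(d)}$-time algorithm. This follows from Impagliazzo et al. (2001) and the standard linear-size reductions. Below, all constants depend only on $q$.

By Alon et al. (1986), one can construct in polynomial time a matrix $B\in\{\pm1\}^{n\times d}$, with $n=O(d^{q/2})$, such that the entries of a uniformly random row are $q$-wise independent uniform signs. Thus $B^\top B=nI$, so $n\ge d$, and
$$\|Bx\|_q^q=n\,\mu(x),\qquad\mu(x):=\mathbb E\Big(\sum_is_ix_i\Big)^q,$$
where the $s_i$ are independent uniform signs.

*Step 1: the maximizers of $\mu$.* We need a quantitative form of the Schur concavity of $\mu$ (Eaton, 1970). Let $\|x\|=1$ and fix $i\ne j$. Put $\theta:=x_i^2+x_j^2$ and $T:=\sum_{l\ne i,j}s_lx_l$. Then
$$\mu(x)=\sum_{h=0}^{q/2}\binom q{2h}\,\mathbb E[T^{q-2h}]\sum_{0\le l\le h/2}\binom h{2l}\theta^{h-2l}(4x_i^2x_j^2)^l .$$
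This is a polynomial in $4x_i^2x_j^2$ with nonnegative coefficients. The terms $h=2$ and $h=q/2$ show that its linear coefficient is at least $\max\{1-\theta,\theta\}^{q/2-2}\ge2^{-q}$. Replacing $x_i^2$ and $x_j^2$ by their mean therefore increases $\mu$ by at least $2^{-q}(x_i^2-x_j^2)^2$.

It follows that the maximum $\mu^*$ of $\mu$ on the sphere is attained exactly on $\{\pm d^{-1/2}\}^d$. Moreover, $\mu^*-\mu(x)\ge2^{-q}\Delta^2$, where $\Delta:=\max_{i,j}|x_i^2-x_j^2|$. The maximizer $\hat x$ nearest to $x$ is at distance $t\le d\Delta$. Since $\mu^*\le(q-1)!!$, there is a constant $c>0$ with
$$(\mu^*/\mu(x))^{2/q}\ge1+ct^2/d^2 . \tag{4}$$

*Step 2: encoding the graph.* Let $x^\top Wx:=\sum_{\{i,j\}}(x_i+x_j)^2$, where the sum runs over the edges, so that $0\preceq W\preceq2dI$. Let $u^*$ be the smallest number of edges left uncut by a bipartition. Define
$$Q(x):=\|x\|^2+d^{-6}x^\top Wx,\qquad\rho:=\min_{x\ne0}\frac{Q(x)}{\|Bx\|_q^2}\le2.$$
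By (4), every unit vector $x$ satisfies
$$Q(x)\Big(\frac{\mu^*}{\mu(x)}\Big)^{2/q}\ge1+d^{-6}\hat x^\top W\hat x-4d^{-5}t+\frac{ct^2}{d^2}\ge1+4u^*d^{-7}-\frac4cd^{-8}.$$
An optimal cut attains the value $1+4u^*d^{-7}$. Hence
$$(n\mu^*)^{2/q}\rho=1+4u^*d^{-7}+O(d^{-8}). \tag{5}$$

*Step 3: the data points.* For $w\in\mathbb R^n$, let $x:=B^\top w/n$ and $\zeta:=w-Bx$. Define $w^\top Aw:=Q(x)+d^8\|\zeta\|^2$. This is an explicit sum of polynomially many squares $(a_i^\top w)^2$, with rational vectors $a_i$ of polynomial size. The points $\pm a_i$ form an instance with optimal value $2\min R$.

Taking $\zeta=0$ gives $\min R\le\rho$. Conversely, by the Cauchy–Schwarz inequality,
$$\|w\|_q^2\le\Big(\sqrt{Q(x)/\rho}+\|\zeta\|\Big)^2\le(\rho^{-1}+d^{-8})\,w^\top Aw .$$
So $\min R=\rho\,(1+O(d^{-8}))$.

The number $\mu^*$ is computable in polynomial time, and $n^{-8}\le d^{-8}$. By (5), a $(1+n^{-8})$-approximation of the optimal value determines the integer $u^*$ for all large $d$. Since $n^{2/q}=O(d)$, an algorithm as in the statement would solve Max-Cut in time $2^{o(d)}$. □
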